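# Output-Polynomial Addition of Pauli-LIMDDs: Small Diagrams Suffice to Simulate Circuits of Bounded-Arity Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local invertible map decision diagrams (LIMDDs) compress a quantum state by merging subvectors that agree up to a Pauli operator. We ask whether a circuit is easy to simulate whenever all of its intermediate states have small LIMDDs. The existing algorithms give no such guarantee. We construct $n$-qubit circuits whose states all have width at most four, but on which recursive addition takes $2^{\Omega(n)}$ steps, even if its cache recognizes arguments up to a common Pauli operator.

We then answer the question affirmatively for gates of bounded arity. For every fixed $k$, we compute the reduced Pauli-LIMDD of a sum of $k$ diagrams deterministically, in exact arithmetic, in time polynomial in the input and output sizes. Hence any circuit whose gates are linear combinations of boundedly many Pauli strings can be simulated in time polynomial in its length and its largest intermediate diagram. The polynomials have large degree. Unless P = NP, output-polynomial gate application does not extend to $Z$ gates with arbitrarily many controls.

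## 1 Introduction

A compressed representation of quantum states is most useful when small size alone guarantees fast simulation. Matrix product states have this property. Vidal [2] showed that a circuit of one- and two-qubit gates can be simulated in time polynomial in its size and in the largest Schmidt rank that it encounters.

Vinkhuijzen, Coopmans, Elkouss, Dunjko and Laarman [1] introduced the LIMDD, a decision diagram that represents every stabilizer state succinctly. They proved polynomial simulation time for Clifford circuits and for circuits preparing $W$ states. In each case they first bounded the diagrams, and then counted the recursive calls of their addition procedure by a separate argument. A single Hadamard gate can enlarge a LIMDD exponentially [3]. The best general guarantee one can hope for is therefore an *output-polynomial* algorithm, whose time is polynomial in the sizes of its input and its output.

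In this paper we show that such an algorithm exists, although ordinary caching does not provide one. In Section 3 we give an output-polynomial algorithm for adding any fixed number of LIMDDs. It yields an analogue of Vidal's theorem for all gates of bounded arity, and also for Pauli rotations of arbitrary weight. We then show that the addition procedure of [1] can take exponential time on diagrams of width four, and that canonical cache keys do not help. Finally, we show that some restriction on the gates is necessary unless P = NP.

The obstacle is that three fixed nodes $u_1,u_2,w$ can satisfy exponentially many inequivalent identities
$$P_1u_1+P_2u_2=Qw$$
with Pauli operators $P_1,P_2,Q$. A cache that only retrieves earlier results must derive each identity separately. The cache that we build in Section 4 deduces new identities from stored ones. It fails only polynomially often for each tuple of nodes.

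The deductions rest on a 2-adic norm in which every real Pauli operator is close to the identity. To a fixed precision in this norm, a Pauli string is a polynomial of bounded degree in the bits that describe it. Combined with suitable stabilizer projectors, this approximation gives exact conclusions about arbitrary complex vectors. For example, every system of linear equations with $k$ Pauli terms in $k$ unknown vectors follows from polynomially many of its equations, for fixed $k$ (Theorem 12). The norm appears only in the proofs. The cache itself uses linear algebra modulo a power of two.

## 2 Preliminaries

### 2.1 Pauli operators

For $p=(x,z)\in\mathbb F_2^{2n}$, let
$$W(p)=X_1^{x_1}\cdots X_n^{x_n}Z_1^{z_1}\cdots Z_n^{z_n}.$$
We have $W(p)W(q)=\pm W(p+q)$. The operators $\pm W(p)$ form the *real Pauli group* $\mathcal P_n$. Its elements square to $\pm I$, and any two of them commute or anticommute.

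A *Pauli LIM* is an operator $\lambda W(p)$ with $\lambda\in\mathbb C\setminus\{0\}$. Two vectors are *isomorphic* if a Pauli LIM maps one to the other.

### 2.2 Decision diagrams

Throughout, LIMDD means Pauli-LIMDD, and the qubit order is fixed. A LIMDD is a directed acyclic graph arranged in levels. The leaf, on level $0$, represents the number $1$. An edge with label $A$, a Pauli LIM or $0$, that points to a node $v$ represents $Av$. A node on level $h>0$ has two edges $e_0,e_1$ to level $h-1$ and represents $|0\rangle\otimes e_0+|1\rangle\otimes e_1$. The whole diagram is given by a root edge.

We identify nodes and edges with their vectors, which need not be normalized. The *size* of a diagram is its number of nodes. Its *width* is the largest number of nodes on one level. The *cofactors* of a vector $\psi$ are the vectors $(\langle x|\otimes I)\psi$, where $x$ assigns values to an initial segment of the qubits.

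We use the following results of [1].

* Every nonzero vector has a *reduced* LIMDD. Its nodes correspond bijectively to the isomorphism classes of nonzero cofactors. Diagrams can be reduced, and their vectors tested for equality, in polynomial time.
* $\mathrm{Follow}_b(e)$ returns an edge for $(\langle b|\otimes I)e$ in time $O(n)$.
* Given edges $e_0,e_1$ to reduced nodes, not both zero, $\mathrm{MakeEdge}(e_0,e_1)$ returns an edge to a reduced node that represents $|0\rangle\otimes e_0+|1\rangle\otimes e_1$. It takes time $O(n^3)$ and a lookup in the table of nodes.
* Amplitudes, squared norms and computational-basis samples can be obtained in polynomial time.

Our diagrams are reduced and share one table of nodes. In a reduced diagram every $0$-edge has label $I$. Every node $w$ therefore satisfies
$$\langle x|W(x,z)|w\rangle=\langle 0\cdots0|w\rangle=1. \tag{1}$$

As in [1], exact arithmetic operations and comparisons on scalars have unit cost. Appendix B shows that our algorithms also have polynomial bit complexity over a fixed number field.

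## 3 Simulation in output-polynomial time

The main result is the following.

**Theorem 1.** Let $k\ge2$, and let $e_1,\dots,e_k$ be $n$-qubit LIMDDs with $m$ nodes in total. Let $M$ be the size of the reduced LIMDD of $e_1+\dots+e_k$, with $M=1$ if the sum is zero. This diagram can be computed deterministically, without knowledge of $M$, in time
$$m^kM\,(m^k+M)\,(kn)^{O(k^3)}.$$

Call an operator *$k$-sparse* if it is given as a linear combination of at most $k$ Pauli strings. A gate on $\ell$ qubits is $4^\ell$-sparse. For a Hermitian Pauli string $P$ of any weight, the rotation $e^{i\theta P}$ and the projectors $(I\pm P)/2$ are $2$-sparse.

**Corollary 2.** Let $U_1,\dots,U_g$ be $k$-sparse operators, and let $\psi_0$ be given as a LIMDD. Suppose that each $\psi_t=U_t\cdots U_1\psi_0$, for $0\le t\le g$, has a reduced LIMDD of size at most $s$. Then all of these diagrams can be computed in time $g\,s^{2k+1}(kn)^{O(k^3)}$.

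*Proof.* If $U_t=\sum_i\lambda_iW(p_i)$, then $U_t\psi_{t-1}$ is a sum of at most $k$ edges into the diagram of $\psi_{t-1}$. Apply Theorem 1 with $m,M\le s$. ∎

Section 3.1 derives Theorem 1 from three lemmas, which are proved in Section 4. Sections 3.2 and 3.3 give the lower bounds.

### 3.1 The addition algorithm

The first lemma allows us to keep the summands linearly independent.

**Lemma 3.** Given $j\le k$ edges on $n$ qubits into diagrams with $m$ nodes in total, one can find a nontrivial linear dependency among them, or decide that there is none, in time $m^k(kn)^{O(k^3)}$.

The second lemma limits the scalars that can occur in an identity. For vectors $u_1,\dots,u_j\in\mathbb C^{2^n}$ and a tuple $p=(p_1,\dots,p_j)\in(\mathbb F_2^{2n})^j$, put
$$\Lambda(p)=\Big\{\lambda\in\mathbb C^j:\ \sum_i\lambda_iW(p_i)u_i=0\Big\}.$$

**Lemma 4.** For fixed $u_1,\dots,u_j$ with $j\le k$, the space $\Lambda(p)$ takes at most $(kn)^{O(k^2)}$ different values.

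The third lemma provides the cache. A *table* is a list $T$ of pairs $(p^a,q^a)\in(\mathbb F_2^{2n})^j\times\mathbb F_2^{2n}$, where $j\le k$.

**Lemma 5.** There is a procedure $\mathrm{Infer}(T,p)$ that returns either some $q\in\mathbb F_2^{2n}$ or *miss*, in time $\mathrm{poly}(|T|)\,(kn)^{O(k^2)}$. It misses on the empty table and has the following properties.

(a) Suppose that vectors $u_1,\dots,u_j,w$ satisfy $\sum_iW(p^a_i)u_i=W(q^a)w$ for every entry of $T$. If $\mathrm{Infer}(T,p)$ returns $q$, then $\sum_iW(p_i)u_i=\pm W(q)w$.

(b) Suppose that $T$ starts empty, and that a pair $(p,q)$ is appended only when $\mathrm{Infer}(T,p)$ misses. Then $|T|\le(kn)^{O(k^2)}$.

Algorithm 1 keeps tables $T[u,\lambda,w,\mu]$. Here $u$ is a tuple of input nodes, $w$ is an output node, and $\lambda,\mu$ are their coefficients. A table is created when its first entry is appended.

**Algorithm 1.** Addition of at most $k$ edges.

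```
Sum(e_1, ..., e_j)
 1  discard zero edges
 2  while Σ ν_i e_i = 0 for some ν ≠ 0:                    (Lemma 3)
 3      scale ν so that one of its entries is 1
 4      replace each e_i by (1 − ν_i) e_i; discard zero edges
 5  if no edge is left, return 0; if one edge is left, return it
 6  write the remaining edges as e_i = α λ_i W(p_i) u_i, with λ_1 = 1
 7  for each table T[u, λ, w, μ] with this u and λ:
 8      if Infer(T[u, λ, w, μ], p) returns q = (x, z):
 9          return β W(q) w, where β = Σ_i ⟨x|e_i⟩
10  for b = 0, 1:  f_b := Sum(Follow_b(e_1), Follow_b(e_2), ...)
11  f := MakeEdge(f_0, f_1);  write f = α μ W(q) w
12  append (p, q) to T[u, λ, w, μ];  return f
```

*Proof of Theorem 1.* **Correctness.** Lines 1–4 preserve the sum, and every iteration removes an edge. On level $0$ at most one edge survives, so the recursion terminates.

By induction over the completed calls, every entry $(p,q)$ of $T[u,\lambda,w,\mu]$ satisfies
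$$\sum_i\lambda_iW(p_i)u_i=\mu W(q)w. \tag{2}$$
Suppose that line 8 succeeds. Lemma 5(a), applied to the vectors $\lambda_iu_i$ and $\mu w$, shows that the sum is a multiple of $W(q)w$. By (1), the multiple is $\beta$. Otherwise lines 10–11 assemble the sum from its cofactors. The sum is nonzero at that point, because its terms are independent.

**Number of tables.** Each call computes a cofactor of the total sum. Every node $w$ in line 11 is therefore one of the $M$ output nodes. There are at most $km^k$ choices of $u$.

Fix $u$ and $w$. The vectors $W(p_i)u_i$ in (2) are independent. The dependencies among these vectors and $W(q)w$ thus form exactly the line through $(\lambda,-\mu)$. Since $\lambda_1=1$, this line determines $(\lambda,\mu)$. Lemma 4, with $k+1$ in place of $k$, leaves $(kn)^{O(k^2)}$ possibilities.

**Running time.** An entry is appended to a table only after Infer has missed on that table, or when the table is empty. The intervening recursive calls work on lower levels and do not change it. By Lemma 5(b), every table has at most $(kn)^{O(k^2)}$ entries.

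Each call that reaches line 10 appends one entry. There are consequently at most $m^kM(kn)^{O(k^2)}$ calls in all. One call applies Lemma 3 at most $k$ times and consults at most $M(kn)^{O(k^2)}$ tables. Store the tables in an array indexed by $u$. Then, even with linear search for all other lookups, a call costs $(m^k+M)(kn)^{O(k^3)}$. ∎

### 3.2 Memoized addition takes exponential time on diagrams of width four

Call two pairs of vectors *similar* if, possibly after swapping the members of one pair, they have the form $(f,g)$ and $(\alpha Pf,\beta Pg)$. Here $P$ is a Pauli string and $\alpha,\beta\neq0$.

A *memoized addition* is a recursive procedure that either stops at a pair or *expands* it. To expand $(f,g)$ is to call the procedure on pairs similar to each of the two cofactor pairs $(f_0,g_0)$ and $(f_1,g_1)$. The procedure may stop only if $f,g$ are linearly dependent or a similar pair has already been expanded. This covers the procedure Add of [1], and every variant of it that normalizes its cache keys up to similarity.

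**Theorem 6.** For every $t\ge1$ there is a circuit on $n=4t+3$ qubits, with $3t+2$ gates on at most five qubits each, that has the following properties on input $|0\cdots0\rangle$.

1. Every intermediate state, including the output, has a reduced LIMDD of width at most four.
2. The last gate is a Hadamard gate on the top qubit. Every memoized addition expands at least $2^t$ pairs when it adds the two top cofactors of the preceding state.

The Hadamard algorithm of [1] calls Add on a pair similar to this one, so it takes exponential time on these circuits.

*Proof.* From top to bottom, the registers are a qubit $c$, a $t$-qubit register $y$, a two-qubit tag $j\in\{1,2,3,4\}$, and three $t$-qubit registers $x_1,x_2,x_3$. Define
$$S_j(y)=\{x:x_j=0\}\quad(j\le3),\qquad S_4(y)=\{x:x_1+x_2+x_3=y\},$$
and put $f_j(y)=|j\rangle\sum_{x\in S_j(y)}|x\rangle$. Let $\omega_1,\dots,\omega_4$ be $|0\rangle,|+\rangle,|-\rangle,|1\rangle$. Up to normalization, the state before the last gate will be
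$$\Psi=\sum_{j,y}\omega_j\otimes|y\rangle\otimes f_j(y).$$
We use the following observation.

$(*)$ For $i\le3$, translating the register $x_i$ by $d$ maps $f_j(y)$ to $f_j(y+d)$ for all $j\ne i$.

**The circuit.** One three-qubit gate prepares $\frac12\sum_j\omega_j\otimes|j\rangle$ on $c$ and the tag. Next, $t$ five-qubit gates, controlled by the tag, prepare the uniform superposition over $S_j(0)$, one bit position at a time. Then $t$ Hadamard gates act on $y$. After that, $t$ Toffoli gates add $y$ to $x_1$ when $c=1$. The branch $c=0$ omits $j=4$, and the branch $c=1$ omits $j=1$, so by $(*)$ the result is $\Psi$. The last gate is $H$ on $c$.

**Width.** In $\Psi$, each value of $c$ omits one tag. The same holds after the last gate, where the omitted tags are $3$ and $2$. If tag $4$ is omitted, the lower registers do not depend on $y$. Otherwise $(*)$ applies.

Thus, for each value of $c$, all prefixes of $y$ of a given length have isomorphic cofactors. This gives at most two classes per level until the tag is reached, and at most four after its first bit. Below the tag, every nonzero cofactor is a multiple of the indicator of a coset. The underlying subspace depends only on $j$ and the level, so again there are at most four classes.

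During the Toffoli stage the same count applies, with the unprocessed bits of $y$ set to zero inside $f_j(y)$. Before that stage, $y$ is in a product state unentangled with the rest, and each tag carries a uniform superposition over a subspace. The count applies there too.

**Number of expansions.** Similar pairs have similar cofactor pairs, in some order. For every prefix of $y$, the cofactors of $\Psi$ with $c=0$ and $c=1$ are independent, since only the first contains tag $1$ and only the second contains tag $4$. By induction on the prefix length, a pair similar to each of these pairs is expanded.

For a complete string $y$, the union of the two supports is $\bigcup_j\{j\}\times S_j(y)$. If the pairs for $y$ and $y'$ are similar, a translation maps one union onto the other. The sets $S_j(y)$ are cosets of four different subspaces, so this translation fixes the tag. It then preserves each of the conditions $x_1=0$, $x_2=0$ and $x_3=0$, so it is zero. Hence $y=y'$, and the $2^t$ pairs are pairwise dissimilar. ∎

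### 3.3 Gates with arbitrarily many controls are hard

**Proposition 7.** Unless P = NP, no algorithm applies a multi-controlled $Z$ gate on a specified set of qubits to a LIMDD in time polynomial in the bit sizes of the input and the reduced output. This holds even for vectors with entries in $\{0,1\}$.

*Proof.* Take a 3-CNF formula in which some variable occurs more than once. Introduce one qubit for each occurrence of a variable, ordered by clause. Let $\Sigma$ be the set of strings that satisfy every clause, with different occurrences treated independently. Below these qubits, add a check qubit for every two occurrences $a,b$ of the same variable, and put
$$\psi=\sum_{x\in\Sigma}|x\rangle\bigotimes_{\{a,b\}}|1+x_a+x_b\rangle .$$

The vector $\sum_{x\in\Sigma}|x\rangle|1\cdots1\rangle$ has a diagram of width at most four, whose nodes remember the bits read so far in the current clause. On each $1$-edge for an occurrence $a$, insert an $X$ on every check qubit involving $a$. This gives a diagram for $\psi$ in polynomial time.

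The multi-controlled $Z$ on the check qubits fixes $\psi$ exactly when the formula is unsatisfiable. Run the supposed algorithm for the time that it would be allowed if its output were $\psi$. The formula is unsatisfiable if and only if the algorithm stops in that time and returns $\psi$. ∎

## 4 Inference: Deducing Pauli identities from polynomially many examples

We now prove Lemmas 3, 4 and 5. Fix $k\ge2$, and put
$$r=4k^2+1,\qquad R=\mathbb Z/2^r\mathbb Z,\qquad\gamma=2^{-1/2}.$$

### 4.1 Relations and a 2-adic norm

For $y\in\mathbb F_2^d$, read the coordinates as the integers $0$ and $1$, and define
$$\phi(y)=\Big(\prod_{s\in S}2y_s\Big)_{S\subseteq[d],\ |S|<r}\in R^N,\qquad N\le(d+1)^r.$$
We always have $d\le2n(k+1)$, so $rN=(kn)^{O(k^2)}$. A family of integers $c_a$ is a *relation* on points $y_a$ if $\sum_ac_a\phi(y_a)=0$.

Adjoining a vector outside a submodule at least doubles the size of that submodule. This gives the *chain bound*: in any sequence in $R^D$, at most $rD$ terms lie outside the span of their predecessors.

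**Lemma 8.** The integers $c_a$ form a relation if and only if $2^r$ divides $\sum_ac_a(-1)^{\ell(y_a)}$ for every affine function $\ell:\mathbb F_2^d\to\mathbb F_2$. In particular, relations are preserved when an affine map is applied to all the points.

*Proof.* Since $(-1)^{y_s}=1-2y_s$, the functions $\prod_{s\in S}2y_s$ and the functions $\prod_{s\in S}(-1)^{y_s}$, for $S\subseteq[d]$, have the same integer span. Those of the first kind with $|S|\ge r$ vanish modulo $2^r$. ∎

Extend the 2-adic absolute value of $\mathbb Q$ to $\mathbb C$, for example through a field isomorphism $\mathbb C\cong\overline{\mathbb Q}_2$. The extension is multiplicative and satisfies $|a+b|_2\le\max(|a|_2,|b|_2)$. Integers have absolute value at most $1$, and $|\sqrt2|_2=\gamma$.

On each qubit, use the basis $|0\rangle+|1\rangle,\ \sqrt2\,|1\rangle$. Its tensor powers span the Barnes–Wall lattice over $\mathbb Z[\sqrt2]$ [7]. For a vector or a matrix, let $\|\cdot\|$ be the largest 2-adic absolute value of an entry in this basis. Then
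$$\|A+B\|\le\max(\|A\|,\|B\|),\qquad\|AB\|\le\|A\|\,\|B\|,$$
and the first inequality is an equality when $\|A\|\ne\|B\|$. In this basis,
$$X=\begin{pmatrix}1&\sqrt2\\0&-1\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\-\sqrt2&-1\end{pmatrix}.$$
Both matrices, as well as $-I$, are congruent to $I$ modulo $\sqrt2$. So, on any number of qubits,
$$\|h-I\|\le\gamma\qquad\text{for all }h\in\mathcal P_n. \tag{3}$$

A *word* on a binary vector space $V$ is a function
$$g(y)=h_1^{\ell_1(y)}\cdots h_L^{\ell_L(y)},$$
where $h_i\in\mathcal P_n$ and the $\ell_i:V\to\{0,1\}$ are affine over $\mathbb F_2$. The function $W$ is a word. Words are closed under products, inverses, tensor products and affine substitutions.

**Lemma 9.** If $c$ is a relation and $g$ is a word, then $\|\sum_ac_ag(y_a)\|\le2^{-r/2}$.

*Proof.* Substitute $h_i^{\ell_i}=I+\ell_i(h_i-I)$ and expand. This gives $g(y)=\sum_{J\subseteq[L]}\ell_J(y)D_J$, where $\ell_J=\prod_{i\in J}\ell_i$. By (3), $\|D_J\|\le2^{-|J|/2}$.

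We have $2^{|J|}\ell_J=\prod_{i\in J}(1-(-1)^{\ell_i})$. By Lemma 8, $2^r$ therefore divides $2^{|J|}\sum_ac_a\ell_J(y_a)$. The contribution of $J$ has norm at most
$$2^{-|J|/2}\min(1,2^{|J|-r})\le2^{-r/2}.\qquad∎$$

The next lemma constructs a projector that makes two tuples of Pauli operators agree.

**Lemma 10.** Let $g_1,\dots,g_j$ be words on $V$, with $j\le k$. There are operators $E(y,y')$, for $y,y'\in V$, such that:

(a) $E(y,y')g_i(y)=E(y,y')g_i(y')$ for all $i$;

(b) $E(y,y)=I$;

(c) for every relation $c$, every $y\in V$ and every $1\le s\le k$, both $\sum_ac_aE(y,y_a)^{\otimes s}$ and $\sum_ac_aE(y_a,y)^{\otimes s}$ have norm at most $\gamma$.

*Proof.* Put $h_i=g_i(y)g_i(y')^{-1}$, and define
$$\chi=\prod_i\frac{I+h_i^2}2\prod_{i<i'}\frac{I+(h_ih_{i'})^2}2,\qquad E(y,y')=\chi\prod_i\frac{I+h_i}2 .$$
The operator $\chi$ equals $I$ if the $h_i$ commute and square to $I$. Otherwise it equals $0$. In both cases $Eh_i=E$, which proves (a). Part (b) is immediate.

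Since $\chi\in\{0,I\}$, a single copy of $\chi$ suffices in $E^{\otimes s}$. Hence $E^{\otimes s}$ is a product of at most $k(k+1)/2+sk\le2k^2$ factors of the form $(I+\text{word})/2$. With either argument fixed, $2^{2k^2}E^{\otimes s}$ is thus an integer combination of words in the other argument. Lemma 9 bounds both norms in (c) by $2^{2k^2-r/2}=\gamma$. ∎

### 4.2 Testing linear dependence

Recall the spaces $\Lambda(p)$ from Section 3.1.

**Lemma 11.** If $\phi(p)$ lies in the span of $\phi(p^1),\dots,\phi(p^L)$, then $\Lambda(p^a)\subseteq\Lambda(p)$ for some $a$.

*Proof.* Since $\phi(p)\ne0$, we have $L\ge1$. Let $v_1,\dots,v_s$ be a basis of $U=\mathrm{span}\{W(p_i)u_i\}$. If $s=0$, the claim is trivial. Otherwise, let $\xi=v_1\wedge\dots\wedge v_s\ne0$ be the antisymmetrized tensor product.

Write $\phi(p)=\sum_ac_a\phi(p^a)$, and apply Lemma 10 to the words $W(p_i)$. By parts (b) and (c),
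$$\Big\|\sum_ac_aE(p,p^a)^{\otimes s}\xi-\xi\Big\|\le\gamma\|\xi\|<\|\xi\|.$$
So some $E=E(p,p^a)$ satisfies $Ev_1\wedge\dots\wedge Ev_s\ne0$. This $E$ is injective on $U$. For $\lambda\in\Lambda(p^a)$, part (a) gives
$$E\sum_i\lambda_iW(p_i)u_i=E\sum_i\lambda_iW(p_i^a)u_i=0.$$
By injectivity, $\lambda\in\Lambda(p)$. ∎

*Proof of Lemma 4.* Choose one tuple $p$ for each value of $\Lambda$, and list these tuples by nonincreasing dimension of $\Lambda(p)$. No earlier space is contained in a later one. By Lemma 11, each $\phi(p)$ lies outside the span of its predecessors. By the chain bound, the list has at most $rN$ members. ∎

**Theorem 12.** Consider a system of $L$ equations
$$\sum_{i=1}^k\lambda_i^aW(p_i^a)u_i=0\qquad(a=1,\dots,L)$$
in unknown vectors $u_1,\dots,u_k\in\mathbb C^{2^n}$. A subsystem of at most $(kn)^{O(k^3)}$ equations with the same solutions can be found in time $L\,(kn)^{O(k^3)}$.

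*Proof.* Define a procedure $\mathrm{Select}(A)$ on subspaces $A\subseteq\mathbb C^k$. It scans the equations with $\lambda^a\notin A$, and marks an equation if $\phi(p^a)$ is outside the span of those marked earlier in this scan. For every equation $b$ marked in the scan, it then calls $\mathrm{Select}(A+\mathbb C\lambda^b)$.

Start with $A=0$. A scan marks at most $rN$ equations, and each recursive call increases $\dim A$. At most $\sum_{i=1}^k(rN)^i$ equations are marked in total, which gives the size and time bounds.

Suppose that $u_1,\dots,u_k$ satisfy all marked equations but violate equation $a$. Among the visited spaces contained in $\Lambda(p^a)$, choose $A$ of largest dimension. Since equation $a$ is violated, $\lambda^a\notin A$. Thus $\phi(p^a)$ lies in the span of the vectors $\phi(p^b)$ marked in the scan for $A$. By Lemma 11, one of these equations satisfies
$$\lambda^b\in\Lambda(p^b)\subseteq\Lambda(p^a).$$
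Then $A+\mathbb C\lambda^b$ is a larger visited subspace of $\Lambda(p^a)$, a contradiction. ∎

*Proof of Lemma 3.* We first test whether a given sum of edges is zero. Proceed from the top level down, maintaining a list of tuples of edges. Each tuple is tagged with a prefix $x$ and sums to the cofactor at $x$. The invariant is that the original sum vanishes if and only if all listed sums vanish.

To descend one level, replace each tuple by its two cofactor tuples. Group the new tuples by their target nodes, which gives at most $m^k$ groups. Then apply Theorem 12 to each group. This preserves the invariant and leaves at most $m^k(kn)^{O(k^3)}$ tuples. On level $0$ the sums are numbers. Either all of them vanish, or we obtain a string $x$ at which the original sum has a nonzero amplitude.

To find a dependency, start with $A=\mathbb C^j$, choose a nonzero $\nu\in A$, and test $\sum_i\nu_ie_i$. If the test returns a string $x$, intersect $A$ with the hyperplane $\{\nu':\sum_i\nu'_i\langle x|e_i\rangle=0\}$. This keeps every dependency and lowers $\dim A$. After at most $k$ tests, we have found a dependency or reached $A=0$. ∎

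### 4.3 The Infer subroutine: Predicting the output label

Section 4.2 lets us check a proposed identity. Infer must also find the unknown label $q$, and for this we need a stronger kind of relation.

**Definition 13.** A family of integers $c_a$ is a *coupled relation* on points $y_a$ if there is an integer matrix $C$ with
$$\sum_bC_{ab}\phi(y_b)=c_a\phi(y_a)\ \text{ for all }a,\qquad\sum_aC_{ab}\phi(y_a)=0\ \text{ for all }b. \tag{4}$$

Coupled relations on a given family form a group under addition. By Lemma 8, affine maps of the points preserve them.

The coordinate $S=\emptyset$ of the second condition says that $\sum_aC_{ab}=0$ in $R$. Summing the first condition over $a$ then shows that $c$ is a relation. Its coordinates with $|S|=1$ give
$$\sum_ac_ay_a=0\quad\text{over }\mathbb F_2. \tag{5}$$

**Lemma 14.** In any finite sequence $y_1,y_2,\dots$ of points, all but at most $(rN)^2$ indices $t$ admit a coupled relation on $y_1,\dots,y_t$ with $c_t=-1$.

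*Proof.* Let $B$ be the set of indices $b$ for which $\phi(y_b)$ is outside the span of its predecessors. Then $|B|\le rN$. For each $a$, choose integers $z_{ab}$ with
$$\phi(y_a)=\sum_bz_{ab}\phi(y_b),$$
where $z_{ab}=0$ unless $b\in B$ and $b\le a$. Put $\Phi_a=(z_{ab}\phi(y_a))_{b\in B}\in R^{|B|N}$.

By the chain bound, all but at most $(rN)^2$ indices $t$ admit an equation $\sum_{a\le t}c_a\Phi_a=0$ with $c_t=-1$. For these indices, the matrix $C_{ab}=c_az_{ab}$ satisfies (4). ∎

**Lemma 15.** Let
$$G(y)=\Big(\sum_{i=1}^jg_i(y)u_i\Big)^{\otimes2}-\Omega,$$
where $j\le k$, the $g_i$ are words, and $u_i,\Omega$ are arbitrary vectors of the appropriate dimensions. Every coupled relation satisfies
$$\Big\|\sum_ac_aG(y_a)\Big\|\le\gamma\max_a\|G(y_a)\|.$$

*Proof.* Write $G_a=G(y_a)$ and $E_{ab}=E(y_a,y_b)^{\otimes2}$. Lemma 10(a) gives $E_{ab}G_a=E_{ab}G_b$. Therefore
$$\sum_ac_aG_a=\sum_a\Big(c_aI-\sum_bC_{ab}E_{ab}\Big)G_a+\sum_b\Big(\sum_aC_{ab}E_{ab}\Big)G_b .$$
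By (4) and Lemma 10(b) and (c), every operator in parentheses has norm at most $\gamma$. ∎

This bound involves only the values of $G$, however much cancellation occurs among its terms. Algorithm 2 uses it to shrink an affine space $Q$ of candidates for $q$.

**Algorithm 2.** Inference from a table $T=((p^a,q^a))_{a=1}^L$.

```
Infer(T, p^0)
 1  Q := F_2^(2n)
 2  repeat
 3      write Q = q + K, with K a linear subspace
 4      y_0 := (p^0, q + K);   y_a := (p^a, q^a + K) for a = 1, ..., L
 5      Q' := { Σ_(a≥1) c_a q^a :  c is a coupled relation
                                   on y_0, ..., y_L with c_0 = −1 }
 6      if Q' is empty, return miss
 7      if Q' = Q, return q
 8      Q := Q'
```

The points $y_a$ lie in the binary vector space $(\mathbb F_2^{2n})^j\times(\mathbb F_2^{2n}/K)$. By Lemma 8, the choice of a basis for this space does not matter.

*Proof of Lemma 5.* **Running time.** The set $Q'$ is empty or an affine subspace, and $Q'\subseteq Q$ by (5). There are therefore at most $2n+1$ rounds. Each round solves the linear system (4) over $R$, as described in Appendix A. On the empty table, $c_0=-1$ is impossible because $\phi(y_0)\neq0$, so the procedure misses.

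**Part (b).** Suppose that, for some $q^0$, the points $(p^a,q^a)$ with $0\le a\le L$ have a coupled relation $c$ with $c_0=-1$. If $q^0\in Q$, then $y_0,\dots,y_L$ are the images of these points under a linear map. So $c$ is admissible in line 5. By (5) for the original points, $\sum_{a\ge1}c_aq^a=q^0$, and hence $q^0\in Q'$.

By induction, $q^0$ belongs to $Q'$ in every round, and Infer does not miss. Thus every entry appended after a miss is one of the exceptional indices of Lemma 14. There are at most $(rN)^2$ of these.

**Part (a).** Consider the last round, in which $Q'=Q=q+K$. Put
$$F(p)=\sum_iW(p_i)u_i,\qquad\Omega=w^{\otimes2},\qquad\rho(v)=W(v)^{\otimes2},\qquad\delta(v)=\rho(v)\Omega-\Omega .$$
Signs cancel in the tensor square, so $\rho(v+v')=\rho(v)\rho(v')$.

Choose a linear projection $\tau$ of $\mathbb F_2^{2n}$ onto $K$. Then $\sigma(v+K)=v+\tau v$ is a well-defined linear map on the quotient. The function
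$$G(p,\bar v)=\big(W(\sigma\bar v)F(p)\big)^{\otimes2}-\Omega$$
has the form required by Lemma 15. The hypothesis on the table gives
$$G(y_a)=\delta(\tau q^a)\qquad(a\ge1).$$

Let $\varepsilon=\max_{v\in K}\|\delta(v)\|$. We first claim that $\|G(y_0)\|\le\varepsilon$. Otherwise, a coupled relation with $c_0=-1$ would give
$$\Big\|\sum_ac_aG(y_a)\Big\|=\|G(y_0)\|=\max_a\|G(y_a)\|>0,$$
which contradicts Lemma 15.

Next we show that $\varepsilon=0$. The vectors of norm at most $\gamma\varepsilon$ form an additive group $\mathcal B$. For $v,v'\in K$, inequality (3) gives
$$\delta(v+v')-\delta(v)-\delta(v')=(\rho(v)-I)\,\delta(v')\in\mathcal B .$$
So $\delta$ is additive on $K$ modulo $\mathcal B$.

Since $Q'=Q$, every $v\in K$ is a difference of two elements of $Q'$. Thus $v=\sum_{a\ge1}c_aq^a$ for a coupled relation with $c_0=0$. Applying $\tau$ gives $v=\sum_{a\ge1}c_a\tau q^a$, and therefore
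$$\delta(v)\equiv\sum_{a\ge1}c_a\delta(\tau q^a)=\sum_ac_aG(y_a)\pmod{\mathcal B}.$$
The last sum lies in $\mathcal B$ by Lemma 15 and the claim. Hence $\delta(v)\in\mathcal B$ for all $v\in K$. This means that $\varepsilon\le\gamma\varepsilon$, so $\varepsilon=0$.

It follows that $G(y_0)=0$ and $\rho(\tau q)\Omega=\Omega$. Consequently,
$$F(p^0)^{\otimes2}=\rho(q+\tau q)\Omega=(W(q)w)^{\otimes2}.$$
Vectors with equal tensor squares agree up to sign, which proves (a). ∎

## 5 Related work

The closest results are the runtime analyses of [1] and of Quist, Coopmans and Laarman [4]. The latter bound the LIMDD width for Clifford+$T$ circuits exponentially in the $T$-count. Their introduction passes from node counts to running times on the grounds that the recursive algorithms create no nodes outside the output. Theorem 6 shows that this inference fails for general circuits, although it does not contradict their bound in terms of the $T$-count. Corollary 2 turns any size bound into a time bound, with polynomial overhead for fixed $k$.

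Worst-case tractability of LIMDD operations is studied in [3] and, for larger label groups, in [5]. The exponential lower bounds for gates in [3] come from exponentially large outputs. Sanders et al. [6] accelerate the construction of canonical nodes, which is a separate cost from the number of recursive calls.

For diagrams with scalar labels only (QMDDs), our question has an easy answer. Distinct nodes $u,v$ on one level are linearly independent, so at most one $\lambda$ makes $u+\lambda v$ proportional to a given output node. There is also an output-polynomial conversion from matrix product states to QMDDs, based on computing fidelities [3]. The same paper shows that fidelities of LIMDDs cannot be computed in polynomial time under the exponential time hypothesis.

Several of our tools have earlier sources:

* Keeping a small equivalent set of equations on each level follows the identity test of Raz and Shpilka [7a]. Gurjar et al. [8] test sums of a constant number of read-once oblivious branching programs.
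* Discarding constraints that lie in a span of low-degree polynomials is due to Jansen and Pieterse [9]. Chen, Jansen and Pieterse [10] use this method modulo prime powers.
* Basu, Brakensiek and Putterman [11] study redundancy among the terms of local Hamiltonians. In Theorem 12, by contrast, the Pauli strings may have any weight.
* The lattice basis of Section 4.1 comes from Nebe, Rains and Sloane [7]. See [12] for its relation to stabilizer operators.
* Extending the 2-adic absolute value to prove an exact statement about real numbers is familiar from Monsky's theorem [13].

## 6 Discussion

For gates with boundedly many Pauli terms, the cost of LIMDD simulation is polynomial in the circuit length and the size of the diagrams. Achieving this required a cache that deduces new identities, since retrieving old ones can take exponential time even at width four.

The degree of the polynomial is far too large for practice. Already for $k=2$, the vectors $\phi(y)$ have on the order of $n^{16}$ coordinates. The identities in Theorem 6 depend linearly on $y$, and it would be useful to know whether inference of very low degree always suffices for two summands. We also leave open whether zero testing remains polynomial when $k$ is part of the input, and whether Theorem 1 extends to the label groups of [5].

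## A Linear algebra modulo $2^r$

In a nonzero matrix over $R$, an entry with the fewest factors of $2$ divides every other entry. Pivoting on such entries diagonalizes the matrix by polynomially many invertible row and column operations. We can therefore test membership in a span. We can also find one solution of a solvable system, together with generators of its homogeneous solutions.

The conditions (4), with $c_0=-1$, depend only on residues modulo $2^r$. They form a system with $O((L+1)^2)$ unknowns and $O((L+1)N)$ equations. Mapping one solution and the homogeneous generators through $(c,C)\mapsto\sum_{a\ge1}c_aq^a$ gives a point of $Q'$ and generators of its direction space.

## B Bit complexity

Fix $k$ and a number field that contains $i$ and is closed under complex conjugation, such as $\mathbb Q(e^{i\pi/4})$. Suppose that all input scalars lie in this field and are written in a fixed rational basis. Arithmetic and comparisons then take polynomial time, so it suffices to bound the lengths of the scalars that occur.

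An amplitude of an input node is, up to sign, a product of at most $n$ input scalars. Along a recursion path of Algorithm 1, each application of Follow multiplies a coefficient by one input scalar and a sign.

Lines 3–4 are executed at most $k$ times along the whole path, because the number of summands never increases. Each vector $\nu$ in Lemma 3 can be chosen by Cramer's rule from a matrix of amplitudes with at most $k$ rows and columns. Each elimination thus increases lengths at most polynomially, and there are boundedly many eliminations. Theorem 12 only selects existing equations and computes with subspaces spanned by at most $k$ of their coefficient vectors.

By (1), the scalar on a returned edge is an amplitude of the total sum. The scalars inside its reduced diagram are, up to sign, ratios of two such amplitudes. All scalars in Algorithm 1 therefore have polynomial length.

In Corollary 2, the scalars in the diagram of $\psi_t$ are likewise signed amplitudes of $\psi_t$ or ratios of them. After clearing the denominators of the gates and of $\psi_0$, one sees that their lengths are polynomial in the description of the circuit and its input. They consequently remain polynomial throughout the simulation.
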